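\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}

\title{The Exact Overload Exponent of the Sprinklers Switch\\ and the Throughput Limit of Oblivious Stripe Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sprinklers switch of Ding, Xu, Dai, Song and Lin prevents packet reordering by confining each virtual output queue (VOQ) to a random dyadic interval of its $N=2^n$ intermediate ports. The price is a small probability that an internal queue is overloaded. At load $1-\eps$, the known worst-case bound for one queue is $\exp(-N(4\eps^2+O(\eps^4)))$. In this paper, we determine this probability up to a constant factor. For each fixed $\eps\in(0,1/3)$ it is $\Theta(N^{-1/2}e^{-NI(\eps)})$, where $I$ is an explicit function with $I(\eps)\ge7\eps^2$. The bound $\exp(-NI(\eps-1/N))$ holds at every switch size when $\eps\ge1/N$. We then show that the switch as a whole has a sharp worst-case throughput threshold at load $1-(1+o(1))\sqrt{\ln N/(7N)}$. With the same stripe sizes, this threshold cannot be improved by any scheme that places each VOQ using only its identity, its own rate and shared randomness. When the whole rate matrix is known, overload can be avoided with certainty at every load below $1-(\log_2N)/N$.
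\end{abstract}

\section{Introduction}
\label{sec:intro}

A load-balanced switch~\cite{chang} needs no central scheduler. Its $N$ inputs spread their packets over $N$ intermediate ports, which pass them on to the $N$ outputs, and both stages follow a fixed periodic pattern. Every internal connection therefore runs at $1/N$ of the line rate. The design scales well, but packets that take different paths may overtake each other.

Ding, Xu, Dai, Song and Lin~\cite{ding} addressed this with the Sprinklers switch. Each virtual output queue (VOQ) uses one interval of intermediate ports. The size of the interval is roughly proportional to the rate of the VOQ, and its position is random. An unlucky draw may ask some connection to carry more than it can, so the throughput guarantee is a statement about an overload probability.

Their analysis shows that this probability is zero up to load $2/3$. For a higher load $1-\eps$, their main theorem gives a bound $e^{-NJ(\eps)}$ per queue, with $J(\eps)=4\eps^2+O(\eps^4)$. They remark that the true value may be far smaller. This leaves open what the true value is, how much load the whole switch can carry, and whether a different random placement could carry more.

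\subsection{Our approach}

After centering the load of a queue, convexity reduces the worst case to counting how often a random permutation hits a Ferrers board with dyadic row lengths. A classical identity from rook theory gives the moment generating function (MGF) of this count exactly, as a sum of products. Each product splits into $\log_2N+1$ blocks, and the traffic pattern can only translate these blocks. We find the best position of each block in closed form. This yields an upper bound for all traffic patterns, along with a pattern that attains it up to a constant factor.

\subsection{Contributions of the paper}

Throughout, $N$ is a power of two, the rates are fixed and do not depend on the random choices of the switch, and stripe sizes follow the rule of~\cite{ding}.

\begin{itemize}
\item First, for the unmodified Sprinklers switch and each fixed load $1-\eps\in(2/3,1)$, we find the worst-case overload probability of a queue up to a constant factor (Theorem~\ref{theo:sharp}). Its exponent $I(\eps)$ exceeds $1.44\,J(\eps)$ on this whole range, and $I/J\to7/4$ in heavy traffic. We also give a bound with no unspecified constants (Theorem~\ref{theo:mgf}).

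\item Second, we show that the spare capacity needed to protect all $2N^2$ queues at once, with probability tending to one, is $(1+o(1))\sqrt{\ln N/(7N)}$ in the worst case. Every oblivious placement, in which a VOQ is placed without regard to the rates of the others, needs at least this much (Theorem~\ref{theo:threshold}). Sprinklers is thus asymptotically optimal in this class, including the constant.

\item Third, we observe that the loss is due to obliviousness. With the whole rate matrix in hand, a standard edge-coloring method avoids overload at every load below $1-(\log_2N)/N$ (Theorem~\ref{theo:aware}).
\end{itemize}

\subsection{Outline of the paper}

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:scheme} fixes the model. Sec.~\ref{sec:stability} analyzes a single queue. Sec.~\ref{sec:switch} treats the whole switch and other placements. Sec.~\ref{sec:conc} lists what remains open.

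\section{Existing Solutions and Bounds}
\label{sec:related}

\subsection{Aggregation-, Matching- and Hashing-Based}

Packet order can be maintained by collecting packets into frames~\cite{keslassy,jaramillo}, or by computing matchings at the intermediate ports~\cite{lin}. After Sprinklers, Yang, Lin and Xu~\cite{yang} stabilized per-flow hashing by spreading excess traffic over all intermediate ports. These designs obtain their throughput guarantees from other mechanisms. Their analyses do not bound the overload probability of fixed variable-size stripes.

\subsection{Striping-Based}

The closest work is~\cite{ding}, and we know of no later improvement of its bound. Its Theorem~2 combines a convexity argument with negative association and the Cauchy--Schwarz inequality. The resulting Chernoff exponent is
\[
J(\eps)=\sup_{a>0}\Big\{a\eps-\tfrac12\ln\max_{0\le p\le1}\big(pe^{a(1-p)}+(1-p)e^{-ap}\big)\Big\}.
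\]
Hoeffding's lemma bounds $J$ from below, and the choice $p=\frac12-\eps$ bounds it from above:
\begin{equation}
\label{eqn:J}
4\eps^2\le J(\eps)\le\eps\ln\frac{1+2\eps}{1-2\eps}\le(3\ln5)\eps^2<4.83\,\eps^2\qquad(0<\eps\le1/3).
\end{equation}
We borrow from~\cite{ding} the idea of moving to extreme points by convexity, and replace the other two steps.

\subsection{Permutation-Based}

The load of a queue is a sum of the form $\sum_ic_{i,\sigma(i)}$ with $\sigma$ a uniform permutation. General concentration inequalities for such sums~\cite{albert,polaczyk} lose constant factors in the exponent. Large deviation principles for permutations (see~\cite{borga} and its references) give a variational formula for a fixed limiting array. Here we need a bound that is uniform over arrays at finite $N$, and we need the worst array.

Sharp asymptotics are known for the number of descents~\cite{bercu}, which is distributed as the hit count of a staircase board. The function $\psi$ below is the centered limiting cumulant generating function of that problem. Our tools from rook theory are the factorization theorem of Goldman, Joichi and White~\cite{gjw} and the real-rootedness theorem of Haglund, Ono and Wagner~\cite{how}.

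\section{The scheme}
\label{sec:scheme}

\subsection{Stripe Sizes and Overload}

Let $N=2^n\ge2$. VOQ $(i,j)$ carries traffic from input $i$ to output $j$ at rate $r_{ij}\ge0$. A \emph{line} is a row or a column of the rate matrix. The \emph{load} of the matrix is its largest line sum. A VOQ of rate $r$ has stripe size
\[
F(r)=\begin{cases}1,&r\le1/N^2,\\ \min\{N,2^{\lceil\log_2(rN^2)\rceil}\},&r>1/N^2.\end{cases}
\]
A \emph{placement} gives VOQ $(i,j)$ a set $S_{ij}$ of $F(r_{ij})$ intermediate ports. The VOQ sends traffic at rate $r_{ij}/F(r_{ij})$ through each of them. From now on, ``port'' means intermediate port.

Each pair of a line and a port defines a queue with service rate $1/N$. Its arrival rate is the total that the VOQs of the line send through the port. The queue is \emph{overloaded} if this rate is at least $1/N$. This is the criterion to which~\cite{ding} reduces stability under Largest Stripe First scheduling. All our results are about this criterion, and the scheduler plays no further role.

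\subsection{Placing Stripe Intervals}

Sprinklers draws a random Latin square in which each row and each column, taken alone, is a uniform permutation of $\{1,\dots,N\}$. The set $S_{ij}$ is the dyadic interval of size $F(r_{ij})$ that contains entry $(i,j)$. Here a dyadic interval of size $f$ is a set $\{mf+1,\dots,(m+1)f\}$ with $m$ an integer. Sprinklers belongs to the following class.

\begin{defi}
A placement is \emph{oblivious} if each $S_{ij}$ is determined by $i$, $j$, $r_{ij}$ and a random seed. The seed is shared by all VOQs and is independent of the rates. The sets need not be intervals.
\end{defi}

\section{Stability analysis}
\label{sec:stability}

Fix a line of a Sprinklers switch, with rates $\vec r=(r_1,\dots,r_N)$, total rate $|\vec r|$, and uniform permutation $\sigma$. Applying a fixed bitwise exclusive-or to the numbers $\ell-1$ permutes the ports $\ell$ and preserves dyadic intervals. All queues of the line therefore have the same distribution of arrival rate, and we study port $1$.

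\subsection{Formal statement of the result}

With $f_i=F(r_i)$, the arrival rate and the worst-case overload probability are
\[
X(\vec r)=\sum_{i=1}^N\frac{r_i}{f_i}\one{\sigma(i)\le f_i},\qquad
P_N(\rho)=\sup_{|\vec r|\le\rho}\Prb\big(X(\vec r)\ge1/N\big).
\]
We work with the centered variable $D(\vec r)=N^2X(\vec r)-N|\vec r|$. The queue is overloaded exactly when $D(\vec r)\ge N(1-|\vec r|)$. Define
\[
\psi(a)=\ln\frac{\sinh(a/2)}{a/2},\qquad
\Lambda(a)=\psi(a)-\sum_{t\ge1}2^{-t}\psi(2^{-t}a),\qquad
I(\eps)=\sup_{a>0}\{a\eps-\Lambda(a)\}.
\]

\begin{lemm}
\label{lemm:Lambda}
For $a>0$ we have $0<\Lambda(a)\le a^2/28$ and $0<\Lambda''(a)\le1/12$. The derivative $\Lambda'$ maps $(0,\infty)$ onto $(0,1/3)$. Moreover, $I(\eps)\ge7\eps^2$ for $\eps\ge0$, and $I(\eps)=7\eps^2+O(\eps^4)$ as $\eps\to0$.
\end{lemm}

\begin{proof}
Euler's product gives $\psi(a)=\sum_{m\ge1}\ln(1+a^2/(4\pi^2m^2))$. Hence $\psi$ is strictly increasing, $\psi(a)/a^2$ decreases from $1/24$, and $\psi''\le1/12$. In particular $4^{-t}\psi(a)\le\psi(2^{-t}a)<\psi(a)$, so $0<\Lambda(a)\le\frac67\psi(a)\le a^2/28$. This gives $I(\eps)\ge7\eps^2$.

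The function $\chi(a)=a^2\psi''(a)=1-(a/2)^2/\sinh^2(a/2)$ is positive and strictly increasing. Therefore
\[
\Lambda''(a)=a^{-2}\sum_{t\ge1}2^{-t}\big(\chi(a)-\chi(2^{-t}a)\big)\in(0,\psi''(a)].
\]
Since $\psi'$ increases from $0$ to $1/2$, the derivative $\Lambda'$ increases from $0$ to $\frac12(1-\sum_{t\ge1}4^{-t})=\frac13$. The expansion of $I$ follows from $\Lambda(a)=a^2/28+O(a^4)$.
\end{proof}

\begin{theo}
\label{theo:mgf}
For every $N=2^n\ge2$, every $\vec r\in\mathbb R_+^N$ and every $a>0$,
\[
\E[\exp(aD(\vec r))]\le\exp(N\Lambda(a)+a).
\]
Consequently, for $1/N\le\eps\le1$, both $\Prb(D(\vec r)\ge\eps N)$ and $P_N(1-\eps)$ are at most
\begin{equation}
\label{eqn:tail}
\exp\big(-NI(\eps-1/N)\big)\le\exp\big(-7N(\eps-1/N)^2\big).
\end{equation}
\end{theo}

\begin{theo}
\label{theo:sharp}
For each $\eps\in(0,1/3)$ there are constants $c,C>0$ such that, for all sufficiently large $N=2^n$,
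\[
\frac{c}{\sqrt N}\,e^{-NI(\eps)}\le P_N(1-\eps)\le\frac{C}{\sqrt N}\,e^{-NI(\eps)}.
\]
\end{theo}

Since $P_N(\rho)=0$ for $\rho\le2/3$ by~\cite[Theorem~1]{ding}, this accounts for every fixed load below $1$. By~(\ref{eqn:J}), even the weaker bound in~(\ref{eqn:tail}) improves on $e^{-NJ(\eps)}$ whenever $6/N\le\eps\le1/3$. Table~\ref{tbl:bounds} gives some values.

\begin{table}[ht]
\caption{Bounds on $P_N(\rho)$ from Table~1 of~\cite{ding} and from the right-hand side of~(\ref{eqn:tail})}
\label{tbl:bounds}
\centering
\begin{tabular}{ccccc}
\hline
&\multicolumn{2}{c}{$N=1024$}&\multicolumn{2}{c}{$N=2048$}\\
$\rho$&earlier&new&earlier&new\\\hline
0.93&$1.76\times10^{-9}$&$1.5\times10^{-15}$&$3.09\times10^{-18}$&$8.3\times10^{-31}$\\
0.95&$3.50\times10^{-5}$&$3.3\times10^{-8}$&$1.22\times10^{-9}$&$5.5\times10^{-16}$\\
0.97&$2.50\times10^{-2}$&$2.4\times10^{-3}$&$6.24\times10^{-4}$&$3.8\times10^{-6}$\\\hline
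\end{tabular}
\end{table}

\subsection{Proof of Theorem~\ref{theo:mgf}}

We reduce to boards, compute the MGF of a board, and then bound it block by block.

\subsubsection{Extremal Property of Boards}

A \emph{board} is a vector $b\in\{0,1,2,4,\dots,N/2\}^N$. Its \emph{hit count} is $H_b=\sum_i\one{\sigma(i)\le b_i}$, and we put $D_b=H_b-\E H_b$.

\begin{lemm}
\label{lemm:extreme}
For every $\vec r$ and every convex $\varphi:\mathbb R\to\mathbb R$, we have $\E\varphi(D(\vec r))\le\max_b\E\varphi(D_b)$. Conversely, if $b$ has a zero entry and $\rho>1/2$, then $D_b=D(\vec r)$ for some $\vec r$ with $|\vec r|=\rho$.
\end{lemm}

\begin{proof}
Call $w_i=N^2r_i/f_i$ the \emph{weight} of VOQ $i$. VOQs of size $N$ cancel on centering, so
\begin{equation}
\label{eqn:D}
D(\vec r)=\sum_{i:\,f_i<N}w_i\big(\one{\sigma(i)\le f_i}-f_i/N\big).
\end{equation}
All weights in this sum lie in $[0,1]$. Keep the sizes fixed and let these weights range over the unit cube. The expectation of $\varphi$ is convex in the weights, so it is largest at a vertex. At a vertex, the sum equals $D_b$ with $b_i=w_if_i$ when $f_i<N$ and $b_i=0$ otherwise.

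For the converse, suppose $b_N=0$. Put $r_i=b_i/N^2$ for $i<N$, and give the remaining rate to VOQ $N$. That rate is at least $\rho-(N-1)/(2N)>1/(2N)$, so $f_N=N$. Then~(\ref{eqn:D}) equals $D_b$.
\end{proof}

\subsubsection{An Exact Formula for the MGF}

Fix a board $b$ and $a>0$. For a port $\ell$ and an integer $k$, let
\[
v(\ell)=\#\{i:b_i\ge\ell\},\qquad y_\ell(k)=k+v(\ell)+\ell-N.
\]
Write $u_+=\max\{u,0\}$, $\tau=a/N$ and $g(u)=u_+e^{1-u}$. The function $g$ is log-concave, and its maximum is $g(1)=1$.

\begin{lemm}
\label{lemm:formula}
We have
\[
\E e^{aD_b}=a\,e^{(N+1)\psi(a)}\,\frac{(N/e)^N}{N!}\sum_{k\in\mathbb Z}\ \prod_{\ell=1}^Ng\big(\tau y_\ell(k)\big).
\]
\end{lemm}

\begin{proof}
We first recall the counting argument of~\cite{gjw}. For $k\ge0$, count the injections from the ports into the set consisting of the VOQs and $k$ extra symbols, where port $\ell$ may use VOQ $i$ only if $b_i\ge\ell$. Treat the ports in the order $N,N-1,\dots,1$. Port $\ell$ has $k+v(\ell)$ permitted images, and these include the $N-\ell$ images already taken. The count is thus $\prod_\ell y_\ell(k)_+$.

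Now let $c_\nu$ be the number of permitted matchings of $\nu$ ports to VOQs. The same count equals $\sum_\nu c_\nu(N-\nu)!\binom{k}{N-\nu}$. Since $\E\binom{H_b}{\nu}=c_\nu(N-\nu)!/N!$, Vandermonde's identity gives
\[
\prod_\ell y_\ell(k)_+=N!\;\E\binom{H_b+k}{N}.
\]
Multiply by $e^{-ak}$ and sum over $k\ge0$, using $\sum_{k\ge0}\binom{H+k}{N}z^k=z^{N-H}/(1-z)^{N+1}$ for $0\le H\le N$. This gives
\[
\E e^{aH_b}=\frac{e^{aN}(1-e^{-a})^{N+1}}{N!}\sum_{k\ge0}e^{-ak}\prod_\ell y_\ell(k)_+.
\]
From $\E H_b=\frac1N\sum_\ell v(\ell)$ we get $k+\E H_b=\frac{N-1}2+\frac1N\sum_\ell y_\ell(k)$. Hence
\[
\E e^{aD_b}=\frac{(2\sinh(a/2))^{N+1}}{N!}\sum_{k\ge0}\prod_\ell y_\ell(k)_+\,e^{-\tau y_\ell(k)}.
\]
Negative $k$ may be included because $y_N(k)=k$. Finally, substitute $2\sinh(a/2)=ae^{\psi(a)}$ and $y_+e^{-\tau y}=g(\tau y)/(e\tau)$.
\end{proof}

\subsubsection{Exploiting the Dyadic Structure}

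Divide the ports into the blocks $B_0=\{1\}$ and $B_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le n$. Let $m_j=|B_j|$, let $\ell_j$ be the first port of $B_j$, and put $d_j=\tau m_j$. Note that $\sum_jd_j=a$.

Since the nonzero entries of $b$ are powers of two, $v$ takes a constant value $v_j$ on $B_j$. Every integer sequence $N\ge v_0\ge\dots\ge v_n=0$ comes from a board. On $B_j$, the numbers $\tau y_\ell(k)$ form an arithmetic progression with step $\tau$, and the board affects only where it starts. The next lemma handles one such progression. For $d,u>0$, let
\[
\Phi_d(u)=\frac1d\int_u^{u+d}\ln g(z)\,dz,\qquad u_d=\frac{d}{e^d-1}\in(0,1).
\]

\begin{lemm}
\label{lemm:block}
We have $\Phi_d(u_d)=-\psi(d)$, $\Phi_d'(u_d)=0$, $|\Phi_d''(u)|\le u^{-2}$, and
\begin{equation}
\label{eqn:jensen}
\Phi_d(u)\le-\psi(d)+\ln g(1+u-u_d).
\end{equation}
If $d=m\tau$ for a positive integer $m$, then
\begin{equation}
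\label{eqn:riemann}
m\,\Phi_d(u-\tau/2)\le\sum_{i=0}^{m-1}\ln g(u+i\tau)\le m\,\Phi_d(u)+d/2,
\end{equation}
where the left inequality requires $u>\tau/2$.
\end{lemm}

\begin{proof}
Differentiation gives $\Phi_d'(u)=d^{-1}\ln(1+d/u)-1$ and $\Phi_d''(u)=-1/(u(u+d))$. Since $u_d+d=e^du_d$, we have $\Phi_d'(u_d)=0$. By the same relation, on $[u_d,u_d+d]$ the average of $1/z$ is $1$ and the average of $\ln z$ is $\ln u_d+d+u_d-1$. The average of $1-z$ is $1-u_d-d/2$. Hence $\Phi_d(u_d)=\ln u_d+d/2=-\psi(d)$.

With $x=u-u_d$, Jensen's inequality gives
\[
\Phi_d(u)-\Phi_d(u_d)=\frac1d\int_{u_d}^{u_d+d}\ln(1+x/z)\,dz-x\le\ln(1+x)-x,
\]
which is~(\ref{eqn:jensen}). Because $\ln g$ is concave and has derivative at least $-1$,
\[
\frac1\tau\int_{z-\tau/2}^{z+\tau/2}\ln g\le\ln g(z)\le\frac1\tau\int_z^{z+\tau}\ln g+\frac\tau2.
\]
Summing over $z=u+i\tau$ proves~(\ref{eqn:riemann}).
\end{proof}

Put $\Psi=\sum_jm_j\psi(d_j)$. The block sizes are $N/2,N/4,\dots,1$ and one more $1$. Also $0\le N\sum_{t>n}2^{-t}\psi(2^{-t}a)\le\psi(a/N)$. Therefore
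\begin{equation}
\label{eqn:Psi}
N\Lambda(a)-\psi(a/N)\le N\psi(a)-\Psi\le N\Lambda(a).
\end{equation}

Let $x_j(k)=1+\tau y_{\ell_j}(k)-u_{d_j}$. The weighted mean $\frac1N\sum_jm_jx_j(k)$ has the form $\tau k+\beta$, where $\beta$ does not depend on $k$. If all $y_{\ell_j}(k)$ are positive, Lemma~\ref{lemm:block} and the log-concavity of $g$ give
\[
\prod_\ell g(\tau y_\ell(k))\le e^{a/2-\Psi}\prod_jg(x_j(k))^{m_j}\le e^{a/2-\Psi}g(\tau k+\beta)^N.
\]
Otherwise the left side is zero, and the final bound holds trivially. Since $g^N$ is unimodal with maximum $1$,
\[
\sum_{k\in\mathbb Z}g(\tau k+\beta)^N\le1+\frac1\tau\int_0^\infty g(z)^N\,dz=1+\frac{N!}{a(N/e)^N}.
\]
We insert these bounds into Lemma~\ref{lemm:formula}, and use~(\ref{eqn:Psi}) and $N!\ge2(N/e)^N$:
\[
\E e^{aD_b}\le e^{N\Lambda(a)}e^{\psi(a)+a/2}\Big(1+\frac a2\Big)=e^{N\Lambda(a)+a}\cdot\frac{1-e^{-a}}{a}\Big(1+\frac a2\Big).
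\]
The inequality $(1-e^{-a})(1+a/2)\le a$ is equivalent to $\tanh(a/2)\le a/2$. Thus every board satisfies
\begin{equation}
\label{eqn:Kupper}
K_b(a):=\ln\E e^{aD_b}\le N\Lambda(a)+a\qquad(a>0).
\end{equation}
Lemma~\ref{lemm:extreme} transfers this bound to $D(\vec r)$. Markov's inequality and Lemma~\ref{lemm:Lambda} then give~(\ref{eqn:tail}). \qed

\subsection{Proof of Theorem~\ref{theo:sharp}}

Fix $\eps\in(0,1/3)$ and let $a>0$ solve $\Lambda'(a)=\eps$, so that $I(\eps)=a\eps-\Lambda(a)$. In this proof $N$ is large. The letters $c$ and $C$ denote positive constants that depend only on $\eps$ and may change from line to line. We use exponential tilting, as in Bahadur and Rao~\cite{bahadur}, and the following two known results.

\begin{lemm}[Haglund, Ono and Wagner~\cite{how}]
\label{lemm:how}
For integers $b_1,\dots,b_N\in[0,N]$, the polynomial $\sum_\sigma z^{\#\{i:\,\sigma(i)\le b_i\}}$, summed over all permutations $\sigma$, has only real zeros.
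\end{lemm}

\begin{lemm}[Local limit theorem; see~\cite{pitman}]
\label{lemm:llt}
There is an absolute constant $C_0$ such that every sum $S$ of independent Bernoulli variables, with mean $\mu$ and variance $s^2>0$, satisfies
\[
\sup_{y\in\mathbb Z}\Big|s\,\Prb(S=y)-\frac1{\sqrt{2\pi}}e^{-(y-\mu)^2/(2s^2)}\Big|\le\frac{C_0}{s}.
\]
\end{lemm}

By Lemma~\ref{lemm:how}, the generating polynomial of $H_b$ factors into linear terms with nonnegative coefficients. So $H_b$ is distributed as a sum of at most $N$ independent Bernoulli variables. The same is true under the tilted law $\Prb_\theta$, which has density $e^{\theta D_b-K_b(\theta)}$. Under $\Prb_\theta$, the variable $D_b$ has mean $K_b'(\theta)$ and variance $K_b''(\theta)\le N/4$.

The third cumulant of a Bernoulli variable is at most its variance in absolute value. Thus $|K_b'''|\le K_b''$, and so $K_b''(\theta)\le e^aK_b''(a)$ on $[0,a]$. As $K_b(0)=K_b'(0)=0$, we get $K_b(a)\le\frac12a^2e^aK_b''(a)$. In particular,
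\begin{equation}
\label{eqn:variance}
K_b(a)\ge N\Lambda(a)/2\quad\Longrightarrow\quad cN\le K_b''(a)\le N/4.
\end{equation}

\subsubsection{The Upper Bound}

We majorize the tail indicator by a convex function, a device used for example by Bentkus~\cite{bentkus}. Lemma~\ref{lemm:extreme} gives
\[
P_N(1-\eps)\le\max_b\E(D_b-\eps N+1)_+.
\]
Let $G(x)=(x+1)_+e^{-ax}$. The sum of $G$ over any translate of $\mathbb Z$ is at most $C$. Hence
\[
\E(D_b-\eps N+1)_+=e^{K_b(a)-a\eps N}\,\E_aG(D_b-\eps N)\le Ce^{K_b(a)-a\eps N}\max_y\Prb_a(H_b=y).
\]
If $K_b(a)\ge N\Lambda(a)/2$, the maximum is at most $C/\sqrt N$ by~(\ref{eqn:variance}) and Lemma~\ref{lemm:llt}. The desired bound then follows from~(\ref{eqn:Kupper}). Otherwise the right side is at most $Ce^{-NI(\eps)-N\Lambda(a)/2}$, which is smaller still.

\subsubsection{A Worst-Case Traffic Pattern}

We choose a board that puts all blocks near their best positions at the same time:
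\[
v_j=\big\lfloor(u_{d_j}-u_{d_n})/\tau\big\rfloor+\ell_n-\ell_j,\qquad0\le j\le n.
\]
Since $u_d$ decreases in $d$, this sequence is nonincreasing, and $v_n=0$. From $1-d/2\le u_d\le1$ and $d_n=a/2$ we get $v_0\le N/4+N/2<N$. So such a board $b$ exists and has a zero entry. By Lemma~\ref{lemm:extreme},
\[
P_N(1-\eps)\ge\Prb(D_b\ge\eps N).
\]

Consider the integers $k$ within $\sqrt N$ of $N-\ell_n+\lfloor u_{d_n}/\tau\rfloor$. For each of them and every $j$,
\[
\big|\tau y_{\ell_j}(k)-\tau/2-u_{d_j}\big|\le\tau(\sqrt N+3)\le C/\sqrt N.
\]
All $u_{d_j}$ are at least $u_{a/2}>0$. Taylor's theorem and Lemma~\ref{lemm:block} therefore give
\[
\sum_{\ell\in B_j}\ln g(\tau y_\ell(k))\ge m_j\big(-\psi(d_j)-C/N\big).
\]
Thus at least $\sqrt N$ terms of the sum in Lemma~\ref{lemm:formula} are at least $ce^{-\Psi}$. By Stirling's formula and~(\ref{eqn:Psi}),
\begin{equation}
\label{eqn:Klower}
K_b(a)\ge N\Lambda(a)-C.
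\end{equation}

Next we locate the tilted mean. Put $\eta=N^{-1/2}$. By the convexity of $K_b$, the bounds~(\ref{eqn:Kupper}) and~(\ref{eqn:Klower}), and $\Lambda''\le1/12$,
\[
K_b'(a)\le\frac{K_b(a+\eta)-K_b(a)}\eta\le\frac{N(\Lambda(a+\eta)-\Lambda(a))+C}\eta\le\eps N+C\sqrt N.
\]
The backward difference gives $K_b'(a)\ge\eps N-C\sqrt N$ in the same way.

Let $x$ be the point of $\mathbb Z-\E H_b$ in $[\eps N,\eps N+1)$. By~(\ref{eqn:variance}), the tilted standard deviation has order $\sqrt N$, so $x$ lies within $C$ standard deviations of the tilted mean. Lemma~\ref{lemm:llt} gives $\Prb_a(D_b=x)\ge c/\sqrt N$. Therefore
\[
\Prb(D_b\ge\eps N)\ge e^{K_b(a)-ax}\,\Prb_a(D_b=x)\ge\frac c{\sqrt N}e^{-NI(\eps)},
\]
which completes the proof. \qed

\section{Throughput of the whole switch}
\label{sec:switch}

\subsection{Formal statement of the result}

A union bound over the $2N^2$ queues, with the exponent $J$, shows that spare capacity $(1+o(1))\sqrt{\ln N/(2N)}$ suffices. The true threshold is smaller for two reasons. The exponent is larger, and the queues of a line are so strongly correlated that essentially only the $2N$ lines need to be counted. Let
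\[
\eps_N=\sqrt{\frac{\ln N}{7N}}.
\]

\begin{theo}
\label{theo:threshold}
Fix $\delta\in(0,1)$. There are $c,C>0$ such that the following hold for all sufficiently large $N=2^n$.
\begin{enumerate}
\item[(a)] For every rate matrix of load at most $1-(1+\delta)\eps_N$, the probability that Sprinklers overloads some queue is at most $CN^{-\delta}$.
\item[(b)] For every oblivious placement, there is a rate matrix of load at most $1-(1-\delta)\eps_N$ for which some queue is overloaded with probability at least $1-\exp(-cN^\delta)$.
\end{enumerate}
\end{theo}

\begin{theo}
\label{theo:aware}
Given a rate matrix of load less than $1-(\log_2N)/N$, one can compute in polynomial time dyadic intervals $S_{ij}$ of sizes $F(r_{ij})$ under which no queue is overloaded.
\end{theo}

For any placement and any line with rates $\vec r$, let $D^\ell$ be $N^2$ times the arrival rate at port $\ell$, minus $N|\vec r|$. As before, VOQs of size $N$ contribute nothing to $D^\ell$, and overload means $D^\ell\ge N(1-|\vec r|)$.

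\subsection{Proof of Theorem~\ref{theo:threshold}}

We need two classical inequalities.

\begin{lemm}[Hoeffding~\cite{hoeffding}]
\label{lemm:hoeffding}
If $S$ is the sum of $m$ numbers sampled without replacement from a list of numbers in $[0,1]$, then $\Prb(S-\E S\ge x)\le e^{-2x^2/m}$ for $x\ge0$.
\end{lemm}

\begin{lemm}[Kolmogorov; see {\cite[Theorem~5.2.2]{stout}}]
\label{lemm:kolmogorov}
For every $\gamma'>0$ there are $A',\eta'>0$ with the following property. Let $S$ be a sum of independent centered variables, each at most $2$ in absolute value, and let $s^2>0$ be its variance. If $A's\le x\le\eta's^2$, then $\Prb(S>x)\ge\exp(-(1+\gamma')x^2/(2s^2))$.
\end{lemm}

\subsubsection{Separating Large and Small Stripes}

We prove part (a). Fix a line and write $D^\ell=\sum_{t=1}^nD_t^\ell$, where $D_t^\ell$ is the centered contribution of the VOQs of size $2^{-t}N$. This term depends on $\ell$ only through the dyadic interval of that size containing $\ell$. It is the centered sum of $2^{-t}N$ numbers sampled without replacement from the list $(w_i\one{f_i=2^{-t}N})_{i\le N}$. By Lemma~\ref{lemm:hoeffding},
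\[
\Prb\Big(D_t^\ell\ge\sqrt{\tfrac32\,2^{-t}N\ln N}\Big)\le N^{-3}.
\]
There are $2N$ lines and fewer than $2N$ dyadic intervals. So, outside an event of probability at most $4/N$, every line and every port satisfy
\[
\sum_{t>L}D_t^\ell\le3\cdot2^{-L/2}\sqrt{N\ln N}\le\frac\delta2N\eps_N,
\]
where $L$ is a sufficiently large constant that depends only on $\delta$.

An overload then requires $\sum_{t\le L}D_t^\ell\ge(1+\delta/2)N\eps_N$. On each line, there are only $2^L$ such sums as $\ell$ varies. Each is distributed as $D(\vec r\,')$, where $\vec r\,'$ keeps the VOQs of sizes $N/2,\dots,2^{-L}N$ and sets the other rates to zero. By Theorem~\ref{theo:mgf}, each reaches the required level with probability at most
\[
\exp\Big(-7N\big((1+\delta/2)\eps_N-1/N\big)^2\Big)\le N^{-1-\delta}
\]
for large $N$. The total probability of an overload is at most $4/N+2^{L+1}N^{-\delta}$. \qed

\subsubsection{Random Traffic Against an Oblivious Placement}

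For part (b), we first construct a random line that is hard for every value of the seed.

\begin{lemm}
\label{lemm:line}
For every $\gamma>0$ there are $c,A>0$ and $\eps_0\in(0,1/2)$ such that the following holds whenever $0<\eps\le\eps_0$ and $N\eps^2\ge A$. There is a random vector $\vec r$, taking finitely many values, with
\[
|\vec r|=1-\eps,\qquad r_1,\dots,r_{N-2}\le\frac1{2N},\qquad r_{N-1}=r_N.
\]
For any fixed maps $S_1,\dots,S_N$, each sending a rate $r$ to a set of $F(r)$ ports, the sets $S_i(r_i)$ overload some queue of the line with probability at least $c\exp(-(7+\gamma)N\eps^2)$.
\end{lemm}

\begin{proof}
For an integer $L$, let $q$ be the distribution that gives mass $\frac34 2^{-t}$ to $2^{-t}$ for $1\le t\le L$, and the remaining mass to $0$. For independent $p,p'$ with distribution $q$, put
\[
V_L=\tfrac12\,\E\big[\,|p-p'|-(p-p')^2\,\big].
\]
In the limit $L\to\infty$, we have $\E p=1/4$ and $\E p^2=3/28$, so $\frac12\E(p-p')^2=5/112$. In the same limit, $Q(x)=\Prb(p>x)$ equals $\frac34(1-2^{-t})$ on $[2^{-t-1},2^{-t})$. This gives
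\[
\tfrac12\E|p-p'|=\int_0^1Q(1-Q)\,dx=\frac14-\frac{15}{112}=\frac{13}{112}.
\]
Hence $V_L\to1/14$. Fix $L$ and $\gamma'>0$ with $(1+\gamma')/(2V_L)<7+\gamma$. Taking $A$ large ensures $N\ge\max\{4,2^L\}$. Implied constants below depend only on $L$.

Let $M=N-2$, and set $r_i=p_i/N$ for $i\le M$. The $p_i$ are drawn in one of $L+1$ equally likely modes. In mode $t\in\{1,\dots,L\}$ they all equal $2^{-t}$. In mode $0$ they are independent with distribution $q$. The last two VOQs share the remaining rate equally. Each receives more than $1/(2N)$ and so has size $N$.

A VOQ of rate $p/N$, with $p>0$ in the support of $q$, has size $pN$ and weight $1$. Let $Z_i(p,\ell)=\one{\ell\in S_i(p/N)}$ for such $p$, and let $Z_i(0,\ell)=0$. Then
\[
D^\ell=\sum_{i\le M}\big(Z_i(p_i,\ell)-p_i\big).
\]
Define the bias $\mu(p,\ell)=\frac1M\sum_{i\le M}Z_i(p,\ell)-p$. For each $p$, its sum over $\ell$ is zero. There are two cases.

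\begin{enumerate}
\item Suppose $\mu(p,\ell)\ge2\eps$ for some $p$ and $\ell$. Then $p\ne0$. In the mode where every $p_i$ equals $p$, we have $D^\ell\ge2\eps M\ge\eps N$. So an overload has probability at least $1/(L+1)$.

\item Suppose all biases are less than $2\eps$. Choose $\ell$ with $\sum_pq(p)\mu(p,\ell)\ge0$. Then $q(p)\mu(p,\ell)\ge-2\eps$ for each $p$, so all biases at $\ell$ are $O(\eps)$. In mode $0$, the variable $D^\ell$ is a sum of independent terms in $[-1,1]$, and its mean is nonnegative. Writing $\Delta_i=Z_i(p,\ell)-Z_i(p',\ell)$, its variance is
\[
s^2=\tfrac12\,\E\sum_{i\le M}\big(\Delta_i-(p-p')\big)^2.
\]
For fixed $p$ and $p'$, the average of the $\Delta_i$ is $p-p'+O(\eps)$. Since $\Delta_i^2=|\Delta_i|$, the average of the $\Delta_i^2$ is at least $|p-p'|-O(\eps)$. Expanding the square gives
\[
M(V_L-O(\eps))\le s^2\le N.
\]
For small $\eps_0$ and large $A$, Lemma~\ref{lemm:kolmogorov} therefore applies with $x=\eps N$. By the choice of $L$ and $\gamma'$, it shows that $D^\ell\ge\eps N$ has probability at least $\exp(-(7+\gamma)N\eps^2)$ in mode $0$.
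\end{enumerate}
In both cases the claim holds with $c=1/(L+1)$.
\end{proof}

Now apply Lemma~\ref{lemm:line} with $\eps=(1-\delta)\eps_N$ and $\gamma=7\delta$. Since $(1+\delta)(1-\delta)^2\le1-\delta$, the probability in the lemma is at least $cN^{-1+\delta}$.

Fill rows $1,\dots,N/2$ with independent copies of $\vec r$, reordered so that the two large entries of row $i$ lie in columns $2i-1$ and $2i$. Leave the other rows zero. Each column sum is at most $\frac N2\cdot\frac1{2N}+\frac{1-\eps}2\le1-\eps$, so the load is always $1-\eps$.

Condition on the seed. Because the placement is oblivious, the overload events of the $N/2$ rows are then independent. The probability that none occurs is at most
\[
(1-cN^{-1+\delta})^{N/2}\le\exp(-cN^\delta/2).
\]
This bound survives averaging over the seed. Hence it also holds, with probability taken over the seed alone, for at least one fixed matrix. \qed

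\subsection{Proof of Theorem~\ref{theo:aware}}

We apply the sorting and grouping method of Melen and Turner~\cite{melen} to each stripe size separately. Fix $f<N$ and let $m=N/f$. View the VOQs of size $f$ as the edges of a bipartite graph on the inputs and outputs, with weights $w_{ij}=N^2r_{ij}/f\le1$.

At each vertex, sort the edges by decreasing weight and cut the list into groups of $m$, of which only the last may be shorter. Replace the vertex by one copy per group. The new graph is bipartite and has maximum degree at most $m$. By K\H{o}nig's edge-coloring theorem, it has a proper edge coloring with $m$ colors, which can be found in polynomial time. Identify the colors with the $m$ dyadic intervals of size $f$.

On any line, a color takes at most one edge from each group. The edge from the first group weighs at most $1$. An edge from a later group weighs at most the average of the preceding group. So each color receives weight at most $1+W/m$, where $W$ is the total weight of the VOQs of size $f$ on the line. Centering subtracts $Wf/N=W/m$, so this size contributes at most $1$ to each $D^\ell$.

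There are $n$ sizes below $N$. Hence $D^\ell\le n<N(1-|\vec r|)$ for every line and every port. \qed

\section{Conclusion}
\label{sec:conc}

For each fixed load in $(2/3,1)$, we determined the worst-case overload probability of a Sprinklers queue up to a constant factor. We also located the throughput threshold of the whole switch, and showed that no oblivious placement with the same stripe sizes has an asymptotically better one. Our results concern fixed rates, and they do not address delay or the cost of changing a placement. It remains open whether Theorem~\ref{theo:threshold}(b) holds when each input may use all of its own rates, and whether the factor $\log_2N$ in Theorem~\ref{theo:aware} can be replaced by a constant.

\end{document}
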